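# Sensitivity analysis for principal ignorability with many covariates: the sharp minimax exponent under logistic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal ignorability (PI) is most credible with many covariates, but sensitivity analyses for PI suffer from finite-sample bias. We determine how far any method can reduce the resulting error. We consider one-sided noncompliance, a bounded outcome, a known propensity score, and correctly specified logistic nuisance models with $p$ covariates and no sparsity. The covariate distribution is unknown, apart from conditioning and concentration bounds. Fix an odds ratio or mean ratio sensitivity parameter $\rho\ne1$. For $p=o(n)$, the minimax error for the complier and noncomplier average causal effects is

$$\exp\Big[-\{1+o(1)\}\min\Big\{\tfrac12\log n,\;A\sqrt{n\log n/p}\Big\}\Big],$$

where $A$ is the distance from the real plane to the nearest complex singularity of the identification formula. The error is therefore $n^{-1/2+o(1)}$ up to $4A^2n/\log n$ covariates, and it decays more slowly than any power of $n$ once $p\gg n/\log n$. When $p/n$ is a small constant it is $\exp\{-\Theta(\sqrt{\log n})\}$. The upper bound comes from a corrected logistic fit that reduces the problem to Gaussian deconvolution. With both nuisance models logistic, the PI-based main analysis tolerates more than twice as many covariates as any odds ratio sensitivity analysis.

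## 1 Introduction

When some people who are offered a treatment decline it, interest often turns to the effects of the offer on compliers and on noncompliers [1]. Compliance type is hidden in the control arm. Principal ignorability (PI) resolves this by assuming that the two types have the same mean outcome under control, given covariates [2, 3]. The assumption cannot be checked, so analysts include many covariates and report a sensitivity analysis.

Nguyen, Stuart, Scharfstein and Ogburn [4] developed such analyses for several sensitivity parameters, and they noticed two difficulties. Estimators lose part of their robustness as soon as the parameter leaves its null value. Estimated sensitivity curves are also too flat, and they flatten further with each round of the bootstrap. Those authors applied a bootstrap correction and left the study of this bias open. In their example, a logistic principal score with several dozen terms is fitted to 311 people.

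This raises a basic question. With many covariates, how accurately can a point on the sensitivity curve be learned by any method?

### 1.1 Our contribution

We answer the question for the odds ratio (OR), generalized odds ratio and mean ratio (MR) models of [4]. We assume a bounded outcome, a known propensity score, logistic nuisance models, and an unknown covariate distribution whose quadratic forms concentrate. The number of covariates $p$ may be as large as a small multiple of $n$.

The main result gives the logarithm of the minimax error, with its exact leading constant when $p/n\to0$ (Proposition 1). The constant depends on the sensitivity parameter through the complex singularities of the identification formula. For the OR model these are the zeros of the expression under the square root in [4].

The proof has two parts. First, we construct a logistic fit whose error at a new covariate value is centered Gaussian with an estimable variance, to accuracy $n^{-1/2+o(1)}$. This noise can then be removed by deconvolution. Second, we construct indistinguishable populations which show that no method does better. The lower bound applies to every bootstrap, jackknife or influence function correction.

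### 1.2 Related work

The MR model is due to Ding and Lu [3], and influence function estimators for it appear in [5]. Recent work gives sharp bounds under departures from PI [6, 7]. The rate conditions in [4] ask for principal score error $o(n^{-1/4})$, which for a dense logistic model means $p=o(\sqrt n)$.

For general Z-estimators, the jackknife gives root-$n$ inference up to about $n^{2/3}$ parameters [8]. Higher-order orthogonal moments are constructed in [9]. Chang and Kuchibhotla [10] reach $p\log^2n=o(n)$ for precision matrices and linear projection parameters. For $p$ proportional to $n$, there is a precise theory of logistic regression with Gaussian covariates [11]. Root-$n$ estimators of some causal functionals are also available there, for Gaussian covariates or under universality conditions on the covariates and coefficients [12]. Our lower bound shows that a vanishing departure from Gaussian covariates can rule out every polynomial rate for our estimands. Hermite corrections for averages over regression coefficients under a Gaussian design are studied in [13]. To our knowledge, minimax rates for nonlinear averages of a logistic index over an unknown covariate distribution have not been obtained in these regimes.

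Several of our ingredients are borrowed. The corrected fit combines the conditional score of Stefanski and Carroll [14] with an adaptive Thouless–Anderson–Palmer correction [15]. Its analysis uses leave-one-out expansions in the manner of El Karoui [16], together with Stein's method. Fourier deconvolution, and sharp rates for analytic targets, are classical [17, 18]. Hiding an oscillation along an unknown direction of a Gaussian vector is an idea from [19].

Section 2 gives the setting and Section 3 the main results. Sections 4 and 5 present the estimator and the lower bound. Section 6 is a discussion. All proofs are in the Appendix.

## 2 Setting, estimands, and model

### 2.1 Estimands and identification

We observe $n$ independent copies of $O=(X,Z,ZC,Y)$. Here $X\in\mathbb R^p$ is the covariate vector, $Z$ is assignment, $C$ indicates a complier, and $Y\in[0,1]$ is the outcome. We assume consistency and ignorable assignment given $X$. Write

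$$e(X)=\mathrm P(Z=1\mid X),\qquad \pi_c(X)=\mathrm P(C=c\mid X),\qquad \mu_0(X)=\mathrm E[Y\mid X,Z=0].$$

The symbol $\pi$ without a subscript is the usual constant, and $\sigma(z)=1/(1+e^{-z})$.

The estimands are, for $c=0,1$,

$$\Delta_c=\mathrm E[Y_1-Y_0\mid C=c]=\frac{\nu_{1c}-\nu_{0c}}{\mathrm P(C=c)},\qquad \nu_{zc}=\mathrm E[Y_z\,\mathrm I(C=c)].$$

When $e(X)$ is known, weighting estimates $\nu_{1c}$, $\mathrm P(C=c)$ and $\nu_{00}+\nu_{01}$ at rate $n^{-1/2}$. The difficulty lies in $\nu_{01}$.

Let $\mu_{0c}(X)=\mathrm E[Y_0\mid X,C=c]$. We use two identification results from [4].

**OR case.** Suppose the odds of $\mu_{01}(X)$ are $\rho$ times the odds of $\mu_{00}(X)$. For a nonbinary outcome this is the generalized odds ratio model. Then $\nu_{01}=\mathrm E\,g\{\pi_1(X),\mu_0(X)\}$, where for $\rho\neq1$

$$g(u,v)=\frac{1+(\rho-1)(u+v)-\sqrt{D(u,v)}}{2(\rho-1)},\qquad D(u,v)=\{1+(\rho-1)(u+v)\}^2-4\rho(\rho-1)uv.$$

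**MR case.** Suppose $\mu_{01}(X)=\rho\,\mu_{00}(X)$. Then

$$\nu_{01}=\mathrm E\big[\mu_0(X)\,\sigma\{\operatorname{logit}\pi_1(X)+\log\rho\}\big].$$

In both cases $\rho=1$ is PI, under which $\nu_{01}=\mathrm E[\pi_1(X)\mu_0(X)]$. From now on $\Delta_c$ denotes the observed-data functional that these formulas define.

### 2.2 The statistical model

Fix $L$ and $\iota_1,\iota_2>0$ with $\iota_1+\iota_2<1/4$. Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_F$ for the Frobenius norm.

- **B1 (covariates).** $L^{-1}I\preceq \mathrm E[XX']\preceq LI$, and $\|X'MX-\mathrm E[X'MX]\|_q\le Lq\|M\|_F$ for all matrices $M$ and all $q\ge2$.
- **B2 (assignment).** $e(X)$ is known and lies in $[1/L,\,1-1/L]$.
- **B3 (principal score).** $\pi_1(X)=\sigma(X'\beta_1)$ with $\|\beta_1\|\le L$, and $\mathrm E[Z\pi_1(X)\pi_0(X)]\ge\iota_1$.
- **B4 (control outcome; OR case only).** $\mu_0(X)=\sigma(X'\beta_2)$ with $\|\beta_2\|\le L$, and $\mathrm E[(1-Z)\mu_0(X)\{1-\mu_0(X)\}]\ge\iota_2$.

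The constants $\iota_j$ measure the information per participant in the two regressions. The two expectations that they bound can never sum to more than $1/4$.

By the Hanson–Wright inequality [20], B1 holds for a well-conditioned linear image of an intercept and independent standardized sub-Gaussian variables. Up to a change in $L$, it survives any reweighting that is bounded above and below. It does not make $X'\beta_j$ approximately Gaussian.

Let $\mathcal P_p$ be the set of observed-data laws that satisfy these conditions. The minimax error is

$$\mathcal R_\rho(n,p)=\inf_{\hat\Delta}\ \sup_{\mathrm P\in\mathcal P_p}\mathrm E|\hat\Delta-\Delta_c|.$$

The laws used in our lower bounds are compatible with the sensitivity assumption. The results therefore also hold if $\mathcal P_p$ is restricted to compatible laws.

## 3 The minimax error of a sensitivity analysis

Proofs for this section are in Appendix B, except that of Proposition 2, which is in Appendix C.

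### 3.1 The constant

For $y\in\mathbb R^2$ let $|y|_\iota=(\iota_1y_1^2+\iota_2y_2^2)^{1/2}$. For $\rho\ne1$ define

$$A=\begin{cases}\inf\big\{|\operatorname{Im}z|_\iota:\ z\in\mathbb C^2,\ |\operatorname{Im}z_j|<\pi,\ D\{\sigma(z_1),\sigma(z_2)\}=0\big\}&\text{(OR case)},\\[2pt] \pi\sqrt{\iota_1}&\text{(MR case)}.\end{cases}$$

In the MR case the relevant singularity is the pole of $\sigma(z_1+\log\rho)$.

**Lemma 1 (The OR constant).** *In the OR case, $0<A<\pi\min_j\sqrt{\iota_j}$, and $A$ is unchanged when $\rho$ is replaced by $1/\rho$. If $\iota_1=\iota_2=\iota$ and $\rho\ge2$, then*

$$A=2\sqrt{2\iota}\,\arcsin(\rho^{-1/2}).$$

### 3.2 The main result

Put

$$\mathcal E(A)=\min\Big\{\tfrac12\log n,\ A\sqrt{n\log n/p}\Big\}.$$

**Proposition 1 (Minimax exponent).** *Consider the OR or MR case with $\rho\ne1$ and $c\in\{0,1\}$. Let $L$ exceed a constant that depends only on $(\rho,\iota_1,\iota_2)$. For every $\delta\in(0,1)$ there are $\kappa_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $3\le p\le\kappa_0n$,*

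$$e^{-(1+\delta)\mathcal E(A)}\ \le\ \mathcal R_\rho(n,p)\ \le\ e^{-(1-\delta)\mathcal E(A)}.$$

*In particular, $-\log\mathcal R_\rho(n,p)\sim\mathcal E(A)$ whenever $p/n\to0$.*

**Corollary 1 (Three regimes).** *Under the same conditions:*

1. *If $p\log n/n\to\gamma\le4A^2$, then $\mathcal R_\rho=n^{-1/2+o(1)}$.*
2. *If $p\log n/n\to\gamma\in(4A^2,\infty)$, then $\mathcal R_\rho=n^{-A/\sqrt\gamma+o(1)}$.*
3. *If $p\log n/n\to\infty$ and $p/n$ stays below a small constant, then $\mathcal R_\rho\to0$, but more slowly than every power of $n$. For a small fixed $p/n$, $\mathcal R_\rho=\exp\{-\Theta(\sqrt{\log n})\}$.*

### 3.3 Comparison with the main analysis

**Proposition 2 (PI-based analysis).** *Assume B1–B4. For every $\delta\in(0,1)$ there are $\kappa_0>0$ and $n_0$ such that, for $n\ge n_0$ and $p\le\kappa_0n$,*

$$\mathcal R_1(n,p)\le\exp\big\{-(1-\delta)\,\mathcal E\big(\pi\sqrt{\iota_1+\iota_2}\big)\big\}.$$

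The main analysis thus has error at most $n^{-1/2+o(1)}$ with up to $4\pi^2(\iota_1+\iota_2)n/\log n$ covariates. By Lemma 1, this is more than twice the OR threshold, however close $\rho$ is to 1. When $\iota_1=\iota_2$, it is four times the threshold for $\rho=2$ and nine times the threshold for $\rho=4$. The loss of robustness found in [4] therefore has a counterpart that no estimator can avoid, even with correct models.

## 4 An estimator that attains the exponent

Proofs for this section are in Appendix C. We write $U\prec a$, or $U=O_\prec(a)$, if $\|U\|_q\le C_{q,\epsilon}\,n^{\epsilon}a$ for all $q\ge2$ and $\epsilon>0$, uniformly over the model. For a vector $U$ the bound refers to its Euclidean norm.

### 4.1 A corrected logistic fit

Consider one logistic regression with data $(X_i,R_i)$, $i\le n$, where $R_i\in\{0,1\}$. For $h\in[0,1]$, let $\sigma_h(y)$ be the unique $m\in(0,1)$ that satisfies

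$$\operatorname{logit}m+h(\tfrac12-m)=y.$$

Let $\Lambda_h$ be an antiderivative of $\sigma_h$. Let $\hat\beta(h)$ be the minimum-norm minimizer, over $\|b\|\le L+1$, of the convex loss

$$\sum_i\{\Lambda_h(X_i'b)-R_iX_i'b\}.$$

Put $m_i(h)=\sigma_h\{X_i'\hat\beta(h)\}$ and $S(h)=n^{-1}\sum_im_i(h)\{1-m_i(h)\}$. Define

$$\hat h=\frac{p}{nS(\hat h)},\qquad \hat\beta=\hat\beta(\hat h). \tag{1}$$

Set $\hat h=0$ if (1) does not have a unique solution in $[0,1]$. Under the conditions below, (1) is a contraction with high probability, so it can be solved by iteration.

**Proposition 3 (Gaussian index error).** *Let $\mathrm P_X$ satisfy B1. Let the data be i.i.d. with $\mathrm P(R=1\mid X)=\sigma(X'\beta)$ and $\|\beta\|\le L$, where the covariate law $Q$ satisfies $1/L\le dQ/d\mathrm P_X\le L$. Let $x\sim\mathrm P_X$ be independent of the data. There is $\kappa_1(L)>0$ such that, for large $n$ and $p\le\kappa_1n$, some nonrandom $h>0$ has the following properties.*

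1. *$\hat h-h\prec n^{-1/2}$, and $|p/(nh)-\mathrm E_Q\,\sigma'(X'\beta)|\le C\{(p+\log^2n)/n\}^{1/2}$.*
2. *There is $\varrho(x)\prec n^{-1/2}$ such that, for all real $t$,*
$$\big|\mathrm E[e^{itx'(\hat\beta-\beta)}\mid x]-e^{-ht^2/2}\big|\le(1+|t|)^3\varrho(x).$$
3. *$F(\hat\beta)-\mathrm EF(\hat\beta)\prec n^{-1/2}$, uniformly over nonrandom real functions $F$ whose gradient and Hessian have operator norm at most 1.*

The fitted index is thus the true index plus centered Gaussian noise, even when $\hat\beta$ is inconsistent.

### 4.2 Removing the noise

Let $\kappa=p/n$ and $|t|_*^2=t_1^2/\iota_1+t_2^2/\iota_2$. Hold out $N=\lceil n/\log n\rceil$ observations. On the rest, apply (1) to $C$ in the treatment arm, which gives $(\hat\beta_1,\hat h_1)$. In the control arm apply (1) to independent Bernoulli$(Y)$ draws, which gives $(\hat\beta_2,\hat h_2)$. After fitting, cap each $\hat h_j$ at $2\kappa/\iota_j$.

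For a bounded weight $\omega(O)$, define

$$\hat\chi_\omega(t)=e^{(\hat h_1t_1^2+\hat h_2t_2^2)/2}\ \frac1N\sum_{k\text{ held out}}\omega(O_k)\,e^{i(t_1X_k'\hat\beta_1+t_2X_k'\hat\beta_2)}.$$

This estimates $\chi_\omega(t)=\mathrm E[\omega(O)e^{it'\eta}]$, where $\eta=(X'\beta_1,X'\beta_2)$.

In the OR case, put $f(z)=g\{\sigma(z_1),\sigma(z_2)\}$ and $\omega=1$. Let

$$w_n(z)=\prod_j\int_{-\log n}^{\log n}\phi(z_j-s)\,ds,$$

where $\phi$ is the standard normal density. Define $\tilde f$ by $f(z)w_n(z)=\int\tilde f(t)e^{it'z}dt$. With $\tau=\delta/4$, the estimator is

$$\hat\nu_{01}=\operatorname{Re}\int_{|t|_*\le T}\tilde f(t)\,\hat\chi_\omega(t)\,dt,\qquad T=\min\Big\{(1-\tau)\sqrt{\log n/\kappa},\ \log^2n\Big\}. \tag{2}$$

In the MR case, use the one-dimensional version of (2), with $t_2=0$, $f(z_1)=\sigma(z_1+\log\rho)$ and $\omega=(1-Z)Y/\{1-e(X)\}$. No outcome model is fitted.

**Proposition 4 (Upper bound).** *Fix $\rho\ne1$ and $\delta\in(0,1)$. For small enough $\kappa_0$, large $n$ and $p\le\kappa_0n$,*

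$$\sup_{\mathcal P_p}\mathrm E|\hat\nu_{01}-\nu_{01}|\le e^{-(1-\delta)\mathcal E(A)}.$$

## 5 The error that cannot be removed

**Proposition 5 (Indistinguishable populations).** *Fix $\rho\ne1$ and $\delta\in(0,1/2)$, and let $L$ be as in Proposition 1. Suppose that $p\le\kappa_0n$ for a small enough $\kappa_0$, and that $A\sqrt{n\log n/p}\le(\frac12-\delta)\log n$. For large $n$ there are two priors on $\mathcal P_p$, sharing one constant propensity score, with the following properties.*

1. *The total variation distance between the two marginal laws of the sample tends to zero, uniformly in $p$.*
2. *The ranges of $\Delta_c$ under the two priors lie in intervals separated by at least $\exp\{-(1+\delta)A\sqrt{n\log n/p}\}$.*

The proof is in Appendix D.

**Remark 1 (The hard populations).** The covariates are an intercept, one binary variable and a Gaussian vector. Under the second prior, their density is multiplied by a factor within $1\pm(\log n)^{-5}$ that oscillates along the unknown index. The oscillation is slightly too fast to be seen through the uncertainty about that index. Its effect on the PI-based estimand is negligible compared with its effect on the sensitivity estimand.

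**Remark 2 (Confidence intervals).** By Proposition 5, a uniformly valid 95% interval must sometimes span the gap between the two ranges, with probability bounded away from zero. In the third regime of Corollary 1, its worst-case expected length therefore cannot shrink at a polynomial rate.

## 6 Discussion

Under B1–B4, a sensitivity analysis with many covariates behaves like a deconvolution problem. The number of covariates sets the noise level, and the sensitivity model sets the smoothness of the target. For large odds ratios and $\iota_1=\iota_2=\iota$, the covariate threshold is about $32\iota n/(\rho\log n)$. Adding covariates and exploring stronger violations of PI therefore compete for the same sample.

The results have limits. They determine the logarithm of the error to first order. Below the threshold they give $n^{-1/2+o(1)}$, not asymptotic normality or efficiency. For fixed $p/n$, the constant is determined only up to a factor that tends to 1 as $p/n\to0$. We give no numerical value for $\kappa_0$ and no evidence on performance in small samples. We also do not derive the sign of the bias of the particular estimators in [4].

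Unknown propensity scores, misspecified models, covariates whose quadratic forms do not concentrate, and the standardized mean difference model remain to be studied.

# Appendix

## A Some lemmas

In bounds, $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The relation $\prec$ is preserved by products, conditional expectations, and maxima over polynomially many indices. It is unaffected by changing a variable with polynomially bounded moments on an event of negligible probability.

**Lemma 2.** *Let $X$ satisfy B1 and put $\Sigma=\mathrm E[XX']$. For fixed $v$ and $M$,*

$$\|v'X\|_q\le C\sqrt q\,\|v\|,\qquad \|MX\|_q\le C\sqrt q\,\|M\|_F.$$

*For any scalar random variable $a$,*

$$\|\mathrm E[aX]\|\le C\|a\|_2,\qquad \|\mathrm E[a(XX'-\Sigma)]\|_F\le C\|a\|_2. \tag{3}$$

*If $1/L\le dQ/d\mathrm P_X\le L$, then $Q$ satisfies B1 with a larger constant, and its second moment matrix is within $C$ of $\Sigma$ in Frobenius norm.*

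**Proof.** Apply B1 to $vv'$ and to $M'M$ for the first two bounds. For (3), pair each expectation with a unit vector or a unit matrix and use Cauchy–Schwarz. Under $Q$, the $L^q$ norms grow by a factor of at most $L$, and recentering costs a factor of at most 2. The last claim is (3) with $a=dQ/d\mathrm P_X$. ∎

**Lemma 3.** *Let $F$ be a vector-valued function of $n$ independent observations, and let $F_i$ not depend on observation $i$. If $F-F_i\prec n^{-1}$ uniformly in $i$, then $F-\mathrm EF\prec n^{-1/2}$.*

**Proof.** The $i$th Doob martingale difference $d_i$ of $F$ equals that of $F-F_i$, so $\|d_i\|_q\le2\|F-F_i\|_q$. Burkholder's inequality in Hilbert space [21] gives $\|\sum_id_i\|_q\le C_q(\sum_i\|d_i\|_q^2)^{1/2}$. ∎

**Lemma 4.** *Let $b\in\mathbb R^d$ have density proportional to $e^{-V}$, where $\nabla^2V$ is bounded and $\nabla^2V\succeq\lambda I$ with $\lambda>0$. Then:*

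1. *$\operatorname{var}F(b)\le\lambda^{-1}\mathrm E\|\nabla F\|^2$.*
2. *$\mathrm P(|F-\mathrm EF|>t)\le2e^{-\lambda t^2/2}$ for 1-Lipschitz $F$.*
3. *$\operatorname{tr}\operatorname{cov}(b)\ge d^2/\mathrm E\operatorname{tr}\nabla^2V$.*

**Proof.** The first two are the Bakry–Émery Poincaré and concentration inequalities [22]. Integration by parts gives $\mathrm E[(b-\mathrm Eb)'\nabla V]=d$ and $\mathrm E\|\nabla V\|^2=\mathrm E\operatorname{tr}\nabla^2V$. Cauchy–Schwarz then gives the third. ∎

## B Proofs for Section 3: the constant and the exponent

Let $\mathcal Z$ be the zero set in the definition of the OR constant. We prove Lemma 1 together with the following facts.

**Lemma 5.** *In the OR case with $\rho\neq1$:*

1. *For $y_0<\pi$, the set $\mathcal Z\cap\{\max_j|\operatorname{Im}z_j|\le y_0\}$ is compact. The infimum defining $A$ is attained.*
2. *At any minimizer $z^*$, the derivative of $D\{\sigma(z_1),\sigma(z_2)\}$ in the direction $\operatorname{Im}z^*$ is nonzero.*
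3. *$f$ extends to a bounded holomorphic function on $\{|\operatorname{Im}z|_\iota<A\}$.*

**Proof of Lemmas 1 and 5.** Direct expansion gives

$$D(\tfrac12+s,\tfrac12+t)=\rho+(\rho-1)\{\rho(s-t)^2-(s+t)^2\}. \tag{4}$$

Hence $D\ge\min(1,\rho^2)$ on $[0,1]^2$. At $t=0$, (4) has purely imaginary roots in $s$. As $y$ ranges over $(-\pi,\pi)$, the function $\sigma(iy)-\frac12=\frac i2\tan(y/2)$ takes every imaginary value. So $A<\pi\sqrt{\iota_1}$, and likewise $A<\pi\sqrt{\iota_2}$.

On $|\operatorname{Im}z|\le y_0$, the function $\sigma$ is bounded and tends to 0 or 1 at infinity. The closure of its image meets the real line only in $[0,1]$. The only roots of $D(0,\cdot)$ and $D(1,\cdot)$ are $1/(1-\rho)$ and $\rho/(\rho-1)$, which are real and outside $[0,1]$. Since $D$ is symmetric, zeros cannot escape to infinity in either coordinate. This proves part 1, and also $A>0$.

The gradient of (4) vanishes only at $s=t=0$, where $D=\rho$, and $\sigma'$ has no zeros. So $\mathcal Z$ is a smooth complex curve. Let $z^*$ be a minimizer, $y=\operatorname{Im}z^*$, and $w$ a tangent vector at $z^*$. Stationarity along both $w$ and $iw$ gives $\sum_j\iota_jy_jw_j=0$. Hence $y$ is not tangent, which proves part 2.

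The tube in part 3 is convex and contains no zero, and both $\sigma(z_j)$ are bounded on it. The square root therefore has a bounded holomorphic branch there.

Finally, put $u=(z_1-z_2)/2$ and $v=(z_1+z_2)/2$. From (4),

$$D\{\sigma(z_1),\sigma(z_2)\}=\frac{(\rho\cosh u+\cosh v)^2-(\rho-1)^2}{(\cosh u+\cosh v)^2}.$$

Replacing $z_2$ by $-z_2$ swaps $u$ and $v$, which gives the symmetry between $\rho$ and $1/\rho$.

Let $\rho\ge2$ and $r=2\arcsin(\rho^{-1/2})\le\pi/2$. The point $(u,v)=(ir,0)$ is a zero. Now suppose that $\alpha=\operatorname{Im}u$ and $\gamma=\operatorname{Im}v$ satisfy $\alpha^2+\gamma^2<r^2$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,

$$\rho(\cos\alpha-\cos r)\ge\rho(r^2-\alpha^2)/\pi>\gamma^2/2\ge1-\cos\gamma.$$

Thus $\operatorname{Re}(\rho\cosh u+\cosh v)\ge\rho\cos\alpha+\cos\gamma>\rho-1$, and the point is not a zero. When $\iota_1=\iota_2=\iota$ we have $|\operatorname{Im}z|_\iota^2=2\iota(\alpha^2+\gamma^2)$, so $A=\sqrt{2\iota}\,r$. ∎

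**Proof of Proposition 1.** For the upper bound, use Proposition 4 with $\delta/2$ and estimate the other components of $\Delta_c$ by weighting. By B3, $\mathrm P(C=c)\ge\iota_1$, so the estimated denominator may be truncated below at $\iota_1$. Constant factors are absorbed because $\mathcal E(A)\ge c\sqrt{\log n}$.

For the lower bound, use Proposition 5 with $\delta/4$ when its hypothesis holds. An estimator whose error is below half the separation gives a test between the two priors. Its maximal expected error is therefore at least a constant times the separation.

When the hypothesis fails, $\mathcal E(A)\ge(\frac12-\frac\delta4)\log n$, and it suffices to show $\mathcal R_\rho\ge cn^{-1/2}$. Take the law $\mathrm P_{0,0}$ of Appendix D. Replace its treated outcomes by independent Bernoulli variables with mean $\frac12$ or $\frac12+\frac14n^{-1/2}$. The two sample laws have total variation distance bounded away from 1, and their effects differ by $\frac14n^{-1/2}$. ∎

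Corollary 1 follows by evaluating $\mathcal E(A)$.

## C Proofs for Section 4: the estimator

### Proof of Proposition 3

Let $\Sigma=\mathrm E_Q[XX']$. The first two derivatives of $\sigma_h(y)$ in $(y,h)$ are bounded, and

$$\sigma_h'=\frac{m(1-m)}{1-hm(1-m)},\qquad m=\sigma_h.$$

Define $\psi(r,w)=r-\sigma\{w+h(r-\frac12)\}$. Substitution in the definition of $\sigma_h$ gives

$$\psi(r,w)=r-\sigma_h\{w+h\,\psi(r,w)\}. \tag{5}$$

*Step 1: A good event.* Put $p_+=p+\log^2n$. For small enough $c_1$ and $\kappa_1$, the following event $\Omega$ has a complement of negligible probability:

$$\sum_iX_iX_i'\preceq CnI,\qquad \sum_{i\in J}X_iX_i'\succeq cnI\ \text{ for all }|J|\ge(1-c_1)n,$$

$$\Big\|\sum_iX_i\{R_i-\sigma(X_i'\beta)\}\Big\|\le C\sqrt{np_+}.$$

For a fixed $J$, the matrix bounds fail with probability at most $2e^{-cn}$ [20, Theorem 4.6.1]. This survives a union bound over $J$ when $c_1$ is small. The last bound is the usual one for the norm of a centered sub-Gaussian vector.

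On $\Omega$, for every $\|b\|\le L+1$, at most $c_1n/2$ of the values $|X_i'b|$ exceed a large constant. So for all $h\in[0,1]$, the loss has Hessian at least $cnI$ throughout the ball, even with one observation removed. Also $S(h)\ge c$. Strong convexity shows that $\hat\beta(h)$, and hence $S(h)$, is $C$-Lipschitz in $h$, and that

$$\|\hat\beta(h)-\beta\|\le C(\sqrt{p_+/n}+h). \tag{6}$$

The same bound holds with one observation removed.

By continuity there is a nonrandom $h\le Cp/n$ with $h\,\mathrm E[S(h)\mathrm I_\Omega]=p/n$. Fix this $h$ and write $\beta^\circ=\hat\beta(h)$. By (6), on $\Omega$ the full and leave-one-out minimizers are interior, so they solve their score equations. Also $\mathrm E[S(h)\mathrm I_\Omega]=\mathrm E_Q\sigma'(X'\beta)+O(\sqrt{p_+/n})$, which is the second claim of part 1. The pathwise identities below are used on $\Omega$.

*Step 2: Leaving one observation out.* Let $b_i$ be the fit without observation $i$, and let $H_i$ be the Hessian of its loss at $b_i$. Put $G_i=H_i^{-1}$ if $H_i\succeq cnI$, and $G_i=0$ otherwise. These objects are independent of observation $i$.

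Let $k_i=X_i'G_iX_i$. Let $r_i\in[-1,1]$ be the unique solution of

$$r_i=R_i-\sigma_h(X_i'b_i+k_ir_i).$$

Expand the full gradient at $b_i+r_iG_iX_i$. The constant term from the other observations vanishes, and their linear term cancels the contribution of observation $i$. What remains is $\sum_{j\ne i}X_j\,O\{(X_j'G_iX_i)^2\}$.

Lemma 2 gives $X_j'G_iX_i\prec n^{-1/2}$ for $j\ne i$. The design matrix has norm $O(\sqrt n)$, so the remainder is $O_\prec(1)$. By strong convexity,

$$\beta^\circ-b_i=r_iG_iX_i+O_\prec(n^{-1}),\qquad \beta^\circ-b_i\prec n^{-1/2}. \tag{7}$$

Let $F$ be a nonrandom vector-valued map whose first two derivatives have bounded operator norm, and suppose $\|DF(b_i)\|_F\prec1$. By Lemma 2, $DF(b_i)G_iX_i\prec n^{-1}$. Then (7) gives $F(\beta^\circ)-F(b_i)\prec n^{-1}$, and Lemma 3 gives

$$F(\beta^\circ)-\mathrm EF(\beta^\circ)\prec n^{-1/2},\qquad F(b_i)-\mathrm EF(b_i)\prec n^{-1/2}. \tag{8}$$

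For real-valued $F$ the Frobenius condition is automatic.

*Step 3: The estimated $h$.* Let $a=\sigma_h(1-\sigma_h)$. Then

$$S(h)-n^{-1}\sum_{j\ne i}a(X_j'b_i)=v_i'(\beta^\circ-b_i)+O_\prec(n^{-1}),$$

where $v_i=n^{-1}\sum_{j\ne i}a'(X_j'b_i)X_j\prec1$ is independent of observation $i$. By (7) the right side is $O_\prec(n^{-1})$. Lemma 3 now gives

$$hS(h)-p/n\prec n^{-1/2}. \tag{9}$$

On $\Omega$, the map $u\mapsto p/\{nS(u)\}$ sends $[0,1]$ into itself and has Lipschitz constant $Cp/n\le1/2$. Hence $\hat h-h\prec n^{-1/2}$ and $\hat\beta-\beta^\circ\prec n^{-1/2}$. Together with (8), this proves parts 1 and 3.

*Step 4: The leverages are close to $h$.* Let $w_i=\sigma_h'(X_i'\beta^\circ)$ and $H=\sum_iw_iX_iX_i'$. Put $\tilde G_i=(H-w_iX_iX_i')^{-1}$, $\tilde k_i=X_i'\tilde G_iX_i$ and $\bar k=\operatorname{tr}(\Sigma H^{-1})$, and set all three to zero outside $\Omega$.

By (7), $X_j'(\beta^\circ-b_i)\prec n^{-1/2}$ for $j\ne i$. Hence $\|\tilde G_i-G_i\|_{\rm op}\prec n^{-3/2}$. Also, $\tilde G_i-H^{-1}$ has rank one and norm $O(1/n)$, and $\|G_i\|_F\le Cn^{-1/2}$. With B1, these facts show that

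$$\tilde k_i,\qquad k_i,\qquad \operatorname{tr}(\Sigma G_i),\qquad \bar k$$

differ from one another by $O_\prec(n^{-1/2})$.

Let $\Phi(k)=n^{-1}\sum_iw_ik/(1+w_ik)$. The Sherman–Morrison formula gives

$$p=\sum_iw_iX_i'H^{-1}X_i=\sum_i\frac{w_i\tilde k_i}{1+w_i\tilde k_i},$$

so $\Phi(\bar k)=p/n+O_\prec(n^{-1/2})$. The formula for $\sigma_h'$ gives $\Phi(h)=hS(h)$. Since $\Phi'\ge c$ on bounded subsets of $[0,\infty)$, (9) yields $\bar k-h\prec n^{-1/2}$. By Lemma 2,

$$k_i-h\prec n^{-1/2},\qquad x'G_ix-h\prec n^{-1/2}. \tag{10}$$

Let $\hat r_i=R_i-\sigma_h(X_i'\beta^\circ)$ and $\psi_i=\psi(R_i,X_i'b_i)$. The map $r\mapsto r+\sigma_h(X_i'b_i+k_ir)$ has slope at least 1, so (5) implies $|r_i-\psi_i|\le C|k_i-h|$. With (7),

$$\hat r_i-\psi_i\prec n^{-1/2},\qquad \beta^\circ-b_i=\psi_iG_iX_i+O_\prec(n^{-1}). \tag{11}$$

*Step 5: The mean score is nearly linear.* For a new pair $(X,R)$ from the regression model, define

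$$\Psi(b)=\mathrm E[X\psi(R,X'b)],\qquad j(b)=-\mathrm E[\partial_w\psi(R,X'b)],\qquad q(b)=\mathrm E[\psi(R,X'b)^2].$$

From now on let $b=b_n$ and $G=G_n$. Put $\bar b=\mathrm Eb$, $\bar j=\mathrm Ej(b)$ and $\bar q=\mathrm Eq(b)$. Since $\|b\|\le L+1$, we have $\bar j\ge c$. By (8), both $j(b)-\bar j$ and $q(b)-\bar q$ are $O_\prec(n^{-1/2})$.

By (3), $\|D\Psi(b)+j(b)\Sigma\|_F\le C$. Hence $\|D\Psi(b)+\bar j\Sigma\|_F\prec1$, and (8) applies to the map $u\mapsto\Psi(u)+\bar j\Sigma u$.

Let $\mathrm E_n$ integrate over observation $n$ only. By (3) and (11), $\mathrm E_n[X_n\hat r_n]=\Psi(b)+O_\prec(n^{-1/2})$. The score equation and exchangeability make $\mathrm E[X_n\hat r_n]$ negligible. Therefore

$$\mathrm E\Psi(b)\prec n^{-1/2},\qquad \mathrm E_n[X_n\hat r_n]=-\bar j\,\Sigma(b-\bar b)+O_\prec(n^{-1/2}). \tag{12}$$

*Step 6: A Stein identity.* Let $\varphi$ and its first two derivatives be bounded by 1, and put $y=x'(b-\bar b)$. The score equation and exchangeability give

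$$\mathrm E\big[x'\Sigma^{-1}X_n\,\hat r_n\,\varphi\{x'(\beta^\circ-\bar b)\}\ \big|\ x\big]\prec n^{-1/2}.$$

Expand $\varphi$ around $y$. Because $x$ is independent of the data, $x'\Sigma^{-1}X_n\prec n^{1/2}$ and $x'(\beta^\circ-b)\prec n^{-1/2}$. There are three terms.

- After applying $\mathrm E_n$, the zeroth-order term is $-\bar j\,y\varphi(y)+O_\prec(n^{-1/2})$, by (12).
- After applying $\mathrm E_n$, the first-order term is $\varphi'(y)\,x'\Sigma^{-1}\mathrm E_n[\psi_n^2X_nX_n']Gx+O_\prec(n^{-1/2})$, by (11). By (3), the inner expectation is $q(b)\Sigma+M$ with $\|M\|_F\le C$. B1 and $\|G\|_F\le Cn^{-1/2}$ give $x'\Sigma^{-1}MGx\prec n^{-1/2}$. By (10), the term is $\bar qh\,\varphi'(y)+O_\prec(n^{-1/2})$.
- The remainder is $O_\prec(n^{1/2}\cdot n^{-1})$.

None of these error bounds depends on $\varphi$. Put $v=h\bar q/\bar j\ge0$. Then for a single $\varrho_0(x)\prec n^{-1/2}$,

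$$\big|\mathrm E[y\varphi(y)-v\varphi'(y)\mid x]\big|\le\varrho_0(x).$$

Apply this to rescaled sines and cosines. The function $\chi(t)=\mathrm E[e^{ity}\mid x]$ then satisfies $|\chi'(t)+vt\chi(t)|\le C(1+t^2)\varrho_0(x)$. Integration gives

$$|\chi(t)-e^{-vt^2/2}|\le C|t|(1+t^2)\varrho_0(x). \tag{13}$$

*Step 7: The mean is $\beta$ and the variance is $h$.* Let $\xi$ be an independent standard normal variable. Let $a(r,w)$ be any of $\psi$, $\psi^2$ and $\partial_w\psi$. For each $r$, the function $\partial_wa$ is a translate of a fixed Schwartz function. Fourier inversion with (13), followed by the heat equation, gives

$$\big|\mathrm E[a(r,x'b)\mid x]-\mathrm E[a(r,x'\bar b+\sqrt h\,\xi)\mid x]\big|\le C\{\varrho_0(x)+|v-h|\}. \tag{14}$$

The bound on $\varrho_0(x)$ also holds for $x\sim Q$.

We need two exact identities. First, put

$$a_+(w)=\mathrm E\sigma(w-\tfrac h2+\sqrt h\,\xi),\qquad a_-(w)=\mathrm E\sigma(-w-\tfrac h2-\sqrt h\,\xi).$$

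The relation $\sigma(z)=e^z\sigma(-z)$ and a Gaussian change of measure give $a_+=e^wa_-$. So for $R\sim\mathrm{Bernoulli}\{\sigma(\eta)\}$,

$$\mathrm E\psi(R,w+\sqrt h\,\xi)=\{a_+(w)+a_-(w)\}\{\sigma(\eta)-\sigma(w)\},\qquad a_++a_-\ge1-h/4. \tag{15}$$

Second, let $W=\eta+\sqrt h\,\xi$ and $U=W+h(R-\frac12)$. Bayes' rule gives $\mathrm P(R=1\mid U)=\sigma(U)$, as in [14]. Hence

$$\mathrm E\psi(R,W)^2=\mathrm E\sigma'(U)=-\mathrm E\,\partial_w\psi(R,W). \tag{16}$$

Take the inner product of $\mathrm E\Psi(b)$ with $\beta-\bar b$, and use (12), (14) and (15). By Step 1, $\mathrm E_Q[\sigma'(X'u)XX']\succeq cI$ for $\|u\|\le L+1$. We obtain

$$\|\bar b-\beta\|\le C|v-h|+O_\prec(n^{-1/2}).$$

Next, (14) and (16) give

$$|v-h|=h|\bar q-\bar j|/\bar j\le Ch\big\{\|\bar b-\beta\|+|v-h|+O_\prec(n^{-1/2})\big\}.$$

Since $h\le C\kappa_1$, a small $\kappa_1$ forces $v-h\prec n^{-1/2}$ and $\bar b-\beta\prec n^{-1/2}$. Also $\hat\beta-b\prec n^{-1/2}$. Part 2 now follows from (13). ∎

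### Proof of Proposition 4

Condition on the assignments in the fitting sample. Except with negligible probability, each arm size is $1+o(1)$ times its expectation. The two fits are then independent, and each satisfies Proposition 3. By part 1 and B3–B4, their variances satisfy $h_j\le(1+\tau)\kappa/\iota_j$ for small $\kappa_0$ and large $n$.

Let $|t|_*\le T$, so that $|t|\le C\log^2n$. Put $F(b_1,b_2)=\mathrm E[\omega(O)e^{i(t_1X'b_1+t_2X'b_2)}]$. Each of the following three approximations has error $O_\prec(n^{-1/2})$.

- The held-out average approximates $F(\hat\beta_1,\hat\beta_2)$, since $N\ge n/\log n$.
- $F(\hat\beta_1,\hat\beta_2)$ approximates its mean. This is part 3, applied to each argument in turn, since the first two derivatives of $F$ are $O(1+|t|^2)$.
- That mean approximates $e^{-(h_1t_1^2+h_2t_2^2)/2}\chi_\omega(t)$, by part 2 and independence.

Replacing $\hat h_j$ by $h_j$ in the exponential factor causes a relative error $O_\prec(n^{-1/2})$. The cap keeps that factor below $n$ on exceptional events. Hence, for large $n$,

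$$\mathrm E|\hat\chi_\omega(t)-\chi_\omega(t)|\le n^{-(1-\tau)/2}\exp\{(1+\tau)\kappa|t|_*^2/2\}. \tag{17}$$

By the choice of $T$, the right side is at most 1 at $|t|_*=T$.

Let $A'=(1-\tau)A$. The function $f$ is bounded and holomorphic on $\{|\operatorname{Im}z|_\iota\le A'\}$, by Lemma 5 in the OR case and directly in the MR case. Shifting the contour gives

$$|\tilde f(t)|\le C(\log n)^2e^{-A'|t|_*}.$$

The window contributes a negligible error, because $\eta$ is sub-Gaussian. The frequencies $|t|_*>T$ contribute at most $(\log n)^Ce^{-A'T}$.

For the remaining frequencies use (17). The exponent $-A's+(1+\tau)\kappa s^2/2$ is convex in $s$, so it is largest at $s=0$ or $s=T$. Altogether,

$$\mathrm E|\hat\nu_{01}-\nu_{01}|\le(\log n)^C\big\{n^{-(1-\tau)/2}+e^{-A'T}\big\}\le2(\log n)^Ce^{-(1-2\tau)\mathcal E(A)}.$$

The logarithmic factor is absorbed because $\mathcal E(A)\ge c\sqrt{\log n}$. ∎

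### Proof of Proposition 2

Let $\iota_+=\iota_1+\iota_2$ and $T_j=\iota_jT/\sqrt{\iota_+}$. Then $|(T_1,T_2)|_*=T$ and $T_1+T_2=T\sqrt{\iota_+}$. Let $s_j$ be the one-dimensional windowed logistic function $\sigma w_n$, with its Fourier transform truncated to $[-T_j,T_j]$. We have

$$\begin{aligned}\nu_{01}={}&\mathrm E\Big[\frac{(1-Z)Y}{1-e(X)}s_1(\eta_1)\Big]+\mathrm E\Big[\frac{ZC}{e(X)}s_2(\eta_2)\Big]-\mathrm E[s_1(\eta_1)s_2(\eta_2)]\\&+\mathrm E\big[(\sigma-s_1)(\eta_1)\,(\sigma-s_2)(\eta_2)\big].\end{aligned}$$

The Fourier transform of $\sigma w_n$ is at most $C(\log n)e^{-(1-\tau)\pi|t|}$. So the last term is at most $(\log n)^Ce^{-(1-\tau)\pi\sqrt{\iota_+}\,T}$, up to a negligible amount.

Estimate the first three terms as in (2). In the error bound from (17), coordinate $j$ contributes a convex exponent in $|t_j|$. This exponent vanishes at 0, and at $T_j$ it equals

$$\frac{\iota_j}{\iota_+}\Big\{-(1-\tau)\pi\sqrt{\iota_+}\,T+(1+\tau)\kappa T^2/2\Big\}.$$

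The two values have the same sign. The maximum over the rectangle is therefore attained at the origin or at $(T_1,T_2)$. The rest of the argument is as for Propositions 4 and 1, with $\pi\sqrt{\iota_+}$ in place of $A$. ∎

## D Proof for Section 5: the lower bound

### Proof of Proposition 5

The hypothesis gives $\kappa\ge4A^2/\log n$. Fix a small $\theta>0$, depending on $\delta$, and take $\kappa_0=\theta^3$. Constants that multiply $\theta$ below do not depend on $\theta$.

*Step 1: A line through the nearest singularity.* We choose a real line $z(\zeta)=x+\gamma\zeta$ with $|\gamma|_\iota=1$, and a function $F$ on it.

In the OR case, take a minimizer $z^*$ from Lemma 5. Let the line pass through $\operatorname{Re}z^*$ with direction $\gamma=\operatorname{Im}z^*/A$, and put $F=f\circ z$. By Lemma 5, $F$ is holomorphic for $|\operatorname{Im}\zeta|<A$. In a slightly taller strip above the real axis, its only singularities are finitely many square-root branch points $\zeta_k=\xi_k+iA$, and there is at least one. Slide $x$ along the line so that every $\xi_k>0$.

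In the MR case, take $\gamma=(\iota_1^{-1/2},0)$, $x_1<-|\log\rho|$ and $\sigma(x_2)=\min(\rho,1/\rho)$. Put $F(\zeta)=\sigma(x_2)\sigma\{z_1(\zeta)+\log\rho\}$. Its nearest singularity above the axis is a simple pole $\zeta_1=\xi_1+iA$ with $\xi_1>0$.

In both cases define

$$m(\zeta)=c_m\,e^{-\zeta^2}\prod_{j=1}^2\cosh\frac{z_j(\zeta)}2\,\cosh\frac{z_j(-\zeta)}2,$$

where $c_m$ is chosen so that $0<m\le1$ on $\mathbb R$. This function is even and entire, and it does not vanish at any $\zeta_k$. In the MR case the last fact uses $\rho\ne1$.

Call a function *elementary* if it is $e^{-\zeta^2}$ times a finite linear combination of real exponentials. Since $\sigma(\pm z)=e^{\pm z/2}/\{2\cosh(z/2)\}$, the functions $m\,\sigma(\pm z_j)$ and $m\,\sigma(z_1)\sigma(z_2)$ are elementary.

Let $\phi_s$ be the $N(0,s^2)$ density, and put

$$J(T,s)=\int F(\zeta)m(\zeta)\phi_s(\zeta)\sin(T\zeta)\,d\zeta.$$

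Write the sine as the imaginary part of $e^{iT\zeta}$, and shift the contour just above height $A$. In the OR case, pass around vertical cuts that start at the $\zeta_k$. The jump across each cut is a nonzero multiple of $(\zeta-\zeta_k)^{1/2}\{1+O(|\zeta-\zeta_k|)\}$. Watson's lemma, or the residue theorem in the MR case, gives

$$J(T,s)=T^{-\alpha}e^{-AT}\Big\{\operatorname{Im}\sum_ka_k(s)e^{iT\xi_k}+O(1/T)\Big\}, \tag{18}$$

uniformly for $s$ near $\theta$. Here $\alpha=3/2$ in the OR case and $\alpha=0$ in the MR case. The coefficients $a_k(s)$ are continuous and nonzero.

The $\xi_k$ are distinct and positive. So the trigonometric sum in (18) has mean square bounded below on every sufficiently long interval. We can therefore choose

$$T=\sqrt{(1+C_1\theta)\log n/\kappa}+O(1)$$

such that $J(T,s)$ has constant sign and $|J(T,s)|\ge cT^{-3/2}e^{-AT}$ for all $s$ close enough to $\theta$. The constant $C_1$ is fixed in Step 5. Note that $T=O(\log n)$.

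*Step 2: The populations.* Since $\iota_1+\iota_2<1/4$, there are $e_1,e_2$ with $e_1+e_2=1$ and $\iota_j<e_j/4$. Let $d=p-2$ and $X=(1,U,G)$. Under $\mathrm P_{b,0}$, the variables

$$U\sim\mathrm{Bernoulli}(q),\qquad G\sim N(0,I_d),\qquad Z\sim\mathrm{Bernoulli}(e_1)$$

are independent. The logits of $\pi_1(X)$ and $\mu_0(X)$ are

$$\eta_j=Ux_j+(1-U)x_j^0+\gamma_j\,b'G,\qquad j=1,2.$$

Control outcomes are binary, and treated outcomes are zero.

Take $q$ small, depending only on the $\iota_j$ and $e_j$. Then choose bounded intercepts $x_j^0$ that satisfy

$$e_j\{q\sigma'(x_j)+(1-q)\sigma'(x_j^0)\}=(1+C_0\theta)\iota_j. \tag{19}$$

In the MR case, impose (19) only for $j=1$, and set $x_2^0=x_2$.

Let $\varepsilon_n=(\log n)^{-5}$. For $0\le\varepsilon\le\varepsilon_n$, obtain $\mathrm P_{b,\varepsilon}$ by multiplying the covariate density by

$$1+\varepsilon\,U\,m(b'G)\sin(Tb'G).$$

The perturbation is odd in $G$, so the result is a probability law. All conditional laws given $X$ are unchanged.

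If $\|b\|\le2\theta$, the expectations in B3–B4 differ from (19) by $O(\theta)+o(1)$. So for large enough $C_0$ and $L$, these laws belong to $\mathcal P_p$. The required $L$ does not depend on $\theta$. The implied means $\mu_{0c}(X)$ lie in $[0,1]$ in both cases. Drawing a binary $Y_0$ with these means shows that the laws are compatible with the sensitivity assumption.

The two priors take $\varepsilon=0$ and $\varepsilon=\varepsilon_n$, with $b\sim N(0,\theta^2I_d/d)$ conditioned on $|\,\|b\|-\theta\,|\le d^{-1/2}\log n$.

*Step 3: Separation.* For fixed $b$, passing from $\varepsilon=0$ to $\varepsilon_n$ changes $\nu_{01}$ by $\varepsilon_nqJ(T,\|b\|)$. It changes $\mathrm E\pi_1(X)$, $\mathrm E\mu_0(X)$ and $\mathrm E[\pi_1(X)\mu_0(X)]$ by only $O(e^{-cT^2})$, because the corresponding integrands are elementary.

At $\varepsilon=0$, $\Delta_c$ is a Lipschitz function of $\|b\|$, so it varies by at most $n^{-1/2+o(1)}$ under the prior. For small $\theta$ and large $n$,

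$$\varepsilon_nT^{-3/2}e^{-AT}\gg\exp\big\{-(1+\delta)A\sqrt{\log n/\kappa}\big\}\ge n^{-1/2+\delta/2}.$$

This proves claim 2.

For claim 1 we may drop the conditioning on $\|b\|$, since doing so changes each marginal law by $o(1)$ in total variation. We will bound the Fisher information for $\varepsilon$ in the marginal law of the sample.

*Step 4: The posterior given $n-2$ observations.* Let $R$ be the binary response, which is $C$ in the treatment arm ($j=1$) and $Y$ in the control arm ($j=2$). Let $\nu$ be the unperturbed law of $(U,G,Z)$ times counting measure for $R$. With respect to $\nu$, one observation has density

$$\ell_b=\sigma\{(2R-1)\eta_j\}\{1+\varepsilon Um(b'G)\sin(Tb'G)\}\le2.$$

Write $\dot\ell_b=\partial_\varepsilon\ell_b$, so that $\int\dot\ell_b\,d\nu=0$. Since $\varepsilon T\le1$, every $a\in L^2(\nu)$ satisfies

$$\Big\|\nabla_b\int a\,\ell_b\,d\nu\Big\|\le C\|a\|_{L^2(\nu)}. \tag{20}$$

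Fix $\varepsilon\le\varepsilon_n$. Let $\langle\cdot\rangle$ denote expectation over independent draws $b,\tilde b$ from the posterior given $O_3,\dots,O_n$. Write the posterior density as proportional to $e^{-V}$. Except with negligible probability, these observations satisfy:

- $\sum_iG_iG_i'\preceq4nI$ and $\max_i\|G_i\|^2\le(1+\theta)d$;
- each $(U,Z)$ cell count is at most $1+\theta$ times its expectation;
- $\langle(1+\|b\|)\,\mathrm I(\|b\|>2\theta)\rangle\le e^{-cp}$.

At $\varepsilon=0$, the first two fail with probability at most $e^{-cp}$. The perturbation multiplies this by at most $e^{n\varepsilon}=e^{o(p)}$. The third follows from Markov's inequality and the tail of the prior. We work on this event.

The logistic part of $V$ is convex, and the perturbation changes $\nabla^2V$ by at most $C\varepsilon T^2n=o(p)$ in operator norm. Hence

$$\nabla^2V\succeq\lambda I,\qquad \lambda=d/(2\theta^2)\ge cn/\log n.$$

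We next bound the mean trace of $\nabla^2V$. The prior contributes $d^2/\theta^2\le\theta nd$, and the perturbation contributes $o(nd)$. For the logistic part, use (19), $|\gamma|_\iota=1$, the Lipschitz property of $\sigma'$, and $\langle n^{-1}\sum_i|b'G_i|\rangle\le C\theta$. Altogether,

$$\langle\operatorname{tr}\nabla^2V\rangle\le(1+C\theta)nd.$$

By Lemma 4, the posterior covariance has trace at least $(1-C\theta)\kappa$. Both $\langle\|b-\tilde b\|^2\rangle$ and $\langle\|b+\tilde b\|^2\rangle$ are at least twice this trace. The two norms are Lipschitz functions of $(b,\tilde b)$, and $\lambda\kappa\ge cn/\log^2n$. So Lemma 4 gives, outside a set of negligible posterior probability,

$$\min_\pm\|b\pm\tilde b\|^2\ge2(1-C\theta)\kappa,\qquad \|b\|,\|\tilde b\|\le2\theta. \tag{21}$$

*Step 5: The oscillation averages out.* Let $K(b,\tilde b)=\int\dot\ell_b\dot\ell_{\tilde b}\,d\nu$. Let $w=(b'G,\tilde b'G)$, and let $\Gamma$ be its covariance matrix under $\nu$. Because $m\,\sigma(\pm z_j)$ is elementary, $K$ is a fixed finite combination of terms

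$$\mathrm Ee^{-\|w\|^2+u'w}=\det(I+2\Gamma)^{-1/2}\exp\{\tfrac12u'\Gamma(I+2\Gamma)^{-1}u\},$$

where $\operatorname{Re}u$ is bounded and $\operatorname{Im}u=(\pm T,\pm T)$. On the set (21), $\|\Gamma\|_{\rm op}\le8\theta^2$. Differentiation costs a factor of at most $CT^2$. Thus on that set,

$$|K|+\|\nabla K\|\le CT^2\exp\{-(1-C\theta)\kappa T^2\}\le n^{-1-\theta},$$

provided that $C_1$ is large and $\theta$ is small. The bound $|K|+\|\nabla K\|\le CT$ holds everywhere. By the Poincaré inequality,

$$\|\langle\dot\ell_b\rangle\|_{L^2(\nu)}^2=\langle K\rangle\le2n^{-1-\theta},\qquad \operatorname{sd}(K)\le2\lambda^{-1/2}n^{-1-\theta}. \tag{22}$$

Here and below, $\operatorname{sd}$ and $\operatorname{cov}$ refer to the posterior.

*Step 6: The Fisher information.* The marginal score is $\sum_is_i$, where $s_i$ is the posterior mean of $(\dot\ell_b/\ell_b)(O_i)$ given all the data. We have $|s_i|\le2$. Since $\int\dot\ell_b\,d\nu=0$, each $s_i$ has mean zero given the other observations.

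Write $\ell_i=\ell_b(O_i)$ and $\dot\ell_i=\dot\ell_b(O_i)$. Define $s^\circ(o)=\langle\dot\ell_b(o)\rangle/\langle\ell_b(o)\rangle$, and put $s_i^\circ=s^\circ(O_i)$ for $i=1,2$. The variable $s_1^\circ$ does not involve $O_2$, and $s_2^\circ$ does not involve $O_1$. Therefore

$$\mathrm E[s_1s_2]=\mathrm E[(s_1-s_1^\circ)(s_2-s_2^\circ)]-\mathrm E[s_1^\circ s_2^\circ]. \tag{23}$$

Also, since $s_1=\langle\dot\ell_1\ell_2\rangle/\langle\ell_1\ell_2\rangle$,

$$s_1-s_1^\circ=\frac{\operatorname{cov}(\dot\ell_1,\ell_2)-s_1^\circ\operatorname{cov}(\ell_1,\ell_2)}{\langle\ell_1\ell_2\rangle}. \tag{24}$$

Given $O_3,\dots,O_n$, the pair $(O_1,O_2)$ has density $\langle\ell_1\ell_2\rangle\le4$ with respect to $\nu\otimes\nu$.

By Gaussian concentration, $\langle|b'G|\rangle\le(\log n)^{3/4}$ outside a set of negligible $\nu$-measure. Off that set, Jensen's inequality shows that the denominators $\langle\ell_1\rangle$ and $\langle\ell_1\ell_2\rangle$ are at least $n^{-o(1)}$. The scores are bounded, so the exceptional set can be ignored. By (22),

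$$\|s^\circ\|_{L^2(\nu)}^2\le n^{-1-\theta+o(1)}.$$

Three further bounds complete the calculation.

(a) The function $b\mapsto\int s^\circ\ell_b\,d\nu$ has posterior mean zero. By (20) and the Poincaré inequality,

$$\mathrm E[s_1^\circ s_2^\circ\mid O_3,\dots,O_n]=\Big\langle\Big(\int s^\circ\ell_b\,d\nu\Big)^2\Big\rangle\le C\lambda^{-1}\|s^\circ\|_{L^2(\nu)}^2.$$

(b) For $\|a\|_{L^2(\nu)}=1$, the same two facts give $|\operatorname{cov}(\ell_1,\int a\ell_b\,d\nu)|\le C\lambda^{-1/2}$. By duality, for every $O_1$,

$$\int\operatorname{cov}(\ell_1,\ell_2)^2\,d\nu(O_2)\le C\lambda^{-1}.$$

(c) Let $K_0(b,\tilde b)=\int(\ell_b-\langle\ell_b\rangle)(\ell_{\tilde b}-\langle\ell_b\rangle)\,d\nu$. It has posterior mean zero, and $\operatorname{sd}(K_0)\le C\lambda^{-1/2}$ by (20). By (22),

$$\iint\operatorname{cov}(\dot\ell_1,\ell_2)^2\,d\nu\,d\nu=\langle KK_0\rangle\le\operatorname{sd}(K)\operatorname{sd}(K_0)\le C\lambda^{-1}n^{-1-\theta}.$$

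Substituting (b) and (c) in (24) gives $\mathrm E(s_1-s_1^\circ)^2\le n^{-2-\theta+o(1)}$. With (a) and (23), it follows that

$$\mathrm Es_1^2\le n^{-1-\theta+o(1)},\qquad |\mathrm E[s_1s_2]|\le n^{-2-\theta+o(1)}.$$

The Fisher information therefore satisfies

$$\mathcal I(\varepsilon)=n\,\mathrm Es_1^2+n(n-1)\,\mathrm E[s_1s_2]\le n^{-\theta+o(1)},$$

uniformly in $\varepsilon\le\varepsilon_n$. The total variation distance between the two marginal laws is at most $\frac12\int_0^{\varepsilon_n}\mathcal I(\varepsilon)^{1/2}\,d\varepsilon$, which tends to zero. This proves claim 1. ∎
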